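# Limit Actions of Misspecified Learning: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg, Lanzani, and Strack (2021) prove that the action of a misspecified Bayesian agent can converge only to a *uniform Berk-Nash equilibrium*. This paper gives a short proof of that theorem for every discount factor and every prior they allow. One application of Jensen's inequality replaces their exponential concentration bound. A variance computation and the Cauchy–Schwarz inequality replace the central limit theorem, the Kochen–Stone lemma, and the Hewitt–Savage law. The same proof also covers priors that decay exponentially.

**Keywords:** Misspecified learning, Berk-Nash equilibrium, change of measure

## 1 Introduction

This paper studies the long-run choices of a Bayesian agent whose actions affect the data they see, and whose prior may exclude the truth. Theorem 1 of Fudenberg, Lanzani, and Strack (2021), henceforth FLS, says which actions such an agent can settle on. Several outcome distributions may fit the data generated by an action equally well. For play to converge to that action, each of them must be consistent with a belief that makes the action a myopic best reply.

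The reason is clear when the agent entertains just two models that fit equally well. The log likelihood ratio is then a random walk without drift, so each model is at times nearly certain. A general prior is harder to handle, because a given best-fitting distribution may have prior probability zero and must overtake a continuum of rivals at once. FLS deal with this by proving that beliefs concentrate exponentially fast on certain sample paths, and then that such paths recur almost surely.

I show that two weaker facts suffice. Fix a best-fitting distribution $q$, and tilt the true distribution toward $q$ with weight $K/n$. First, after $n^2$ observations that are typical of the tilted distribution, the posterior *mean* of the divergence from $q$ is at most a constant times $1/K$. Second, such observations have true probability at least some $\delta>0$ that does not depend on $n$.

If no belief consistent with $q$ justifies the action, then for a fixed large $K$ these observations make the agent abandon it. Past play affects how large $n$ must be, but it affects neither $K$ nor $\delta$. So after every history the agent goes on to use another action with probability at least $\delta$, and this rules out convergence.

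The proof uses the inequalities of Jensen, Markov, and Cauchy–Schwarz, together with the compactness of the set of beliefs. It uses no result of FLS, no posterior consistency theorem, and no limit theorem for sums of random variables.

### 1.1 Related Work

Berk (1966) shows that with exogenous data the posterior concentrates on the minimizers of the Kullback-Leibler (KL) divergence, and that it can oscillate among them. Esponda and Pouzo (2016) introduces Berk-Nash equilibrium for endogenous data. Esponda, Pouzo, and Yamamoto (2021) studies action frequencies, and Frick, Iijima, and Ishii (2023) studies the convergence of beliefs.

The closest work is FLS. The theorem and the equilibrium concept are theirs. So is the idea of moving the empirical frequency a distance of order $t^{-1/2}$ toward $q$ and weighing the gain in likelihood against the prior mass of a ball of comparable radius. Lemma 1 below is a form of their Claim 1, and ends with the same subsequence argument. The table compares the remaining ingredients. Its numbering follows their version of December 15, 2020.

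| Step | FLS | This paper |
|---|---|---|
| Beliefs near $q$ make the agent switch | Claim 1 and Lemmas 2 and 11, using Tychonoff's theorem and the Maximum Theorem | Lemma 1: one payoff comparison |
| Suitable data bring beliefs near $q$ | Lemmas 7–9 and Proposition 1, using the Maximum Theorem and bounds of Diaconis and Freedman (1990) | Lemma 2: Jensen's inequality |
| Suitable data occur | Claims 2 and 3, the multivariate central limit theorem, the Kochen–Stone lemma, and the Hewitt–Savage law | Lemma 3: the Markov and Cauchy–Schwarz inequalities, followed by continuity of probability |

I know of no other proof of the theorem in this generality. Fudenberg, Lanzani, and Strack (2023) develops more general pathwise concentration bounds, which bear on the second step only. Jin (2026) refines the conclusion for analytic models with smooth priors, using singular learning theory. Those hypotheses exclude many of the priors allowed here.

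The individual tools I use are known. The Jensen step is a simple case of the information inequality that Zhang (2006) and Kruijer and van der Vaart (2013) use to analyze posteriors. Lemma 3 is the standard second-moment form of the contiguity argument of Le Cam (1960); see also Tsybakov (2009, Chapter 2). The principle that an optimal action which teaches nothing is myopically optimal is familiar from Easley and Kiefer (1988). The last step of the proof is an elementary special case of Lévy's zero–one law, and is proved directly. The contribution is to show that these tools are enough for the theorem.

## 2 The Model

The model and assumptions are those of FLS.

**Actions and Outcomes** The action set $A$ and the outcome set $Y$ are finite. In period $t=1,2,\ldots$ the agent takes an action $a_t$, sees an outcome $y_t$ drawn from $p^*_{a_t}\in\Delta(Y)$, and receives $u(a_t,y_t)$. After a positive affine transformation, $u$ takes values in $[0,1]$.

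**Beliefs** A model $p=(p_b)_{b\in A}\in\Delta(Y)^A$ assigns an outcome distribution to each action. The agent has a Borel prior $\mu_0$ over models and updates it by Bayes' rule. Its support $\Theta$ is compact and need not contain $p^*$. Write $B_\varepsilon(p)$ for the sup-norm ball of radius $\varepsilon$ around $p$.

**Assumption 1** (Regularity)**.**

(i) For each $p\in\Theta$ and $b\in A$, the distributions $p_b$ and $p_b^*$ have the same support.

(ii) Some function $\Psi$ satisfies $\mu_0(B_\varepsilon(p))\ge\Psi(\varepsilon)$ for all $p\in\Theta$ and $\varepsilon>0$, and $\lim_{n\to\infty}\Psi(k/n)e^n=\infty$ for all $k>0$.

**Behavior** A policy maps finite histories of actions and outcomes to actions. The discount factor is $\beta\in[0,1)$. For a policy $\sigma$, a model $p$, and a belief $\nu\in\Delta(\Theta)$, let

$$
W(\sigma,p)=(1-\beta)\,\mathbb E_{p,\sigma}\sum_{t\ge1}\beta^{t-1}u(a_t,y_t)\in[0,1],
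\qquad
V(\nu)=\sup_\sigma\int W(\sigma,p)\,d\nu(p).
$$

An action is *optimal at* $\nu$ if it is the first action of a policy that attains $V(\nu)$. It is a *myopic best reply to* $\nu$ if it maximizes

$$
U_b(\nu)=\int\sum_y p_b(y)u(b,y)\,d\nu(p)
$$

over $b\in A$.

The agent follows an *optimal policy* $\pi$: after each history of positive probability, the continuation of $\pi$ attains $V$ at the current posterior. For $\beta>0$ this follows from optimality at the prior and Assumption 1(i). For $\beta=0$ it means that the agent always plays a myopic best reply. The true distribution of play under $\pi$ is $\mathbb P_\pi$.

## 3 Limit Actions and Uniform Berk-Nash Equilibria

An action $a$ is a *limit action* if, under some optimal policy, there is positive probability that $a_t=a$ for all large $t$. The *KL minimizers* for $a$ are the elements of

$$
\hat\Theta(a)=\operatorname*{argmax}_{p\in\Theta}\sum_{y\in\operatorname{supp}p_a^*}p_a^*(y)\log p_a(y).
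$$

The models that cannot be told apart from $\hat p$ by playing $a$ form the set

$$
\mathcal E_a(\hat p)=\{p\in\Theta:p_a=\hat p_a\}.
$$

**Definition 1.** Action $a$ is a *uniform Berk-Nash equilibrium* if, for each $\hat p\in\hat\Theta(a)$, it is a myopic best reply to some belief in $\Delta(\mathcal E_a(\hat p))$.

**Theorem 1** (FLS)**.** *Under Assumption 1, and for any $\beta\in[0,1)$, if $a$ is a limit action then $a$ is a uniform Berk-Nash equilibrium.*

The proof is in the Appendix. In outline, suppose that Definition 1 fails at $\hat p$, and let $D(p)$ be the KL divergence between $q=\hat p_a$ and $p_a$.

When the posterior mean of $D$ is small, the agent gains almost no information from $a$, since they could nearly reproduce its outcome by drawing from $q$ themselves. So even a patient agent does not play $a$ (Lemma 1).

Now tilt the true distribution toward $q$ with weight $K/n$. No model fits the truth better than $q$ does, so under the tilted distribution each model $p$ loses at least $KnD(p)$ in expected log likelihood over $n^2$ periods, relative to $q$. Sampling noise is of order $n$, and the log prior mass within $1/n$ of $q$ is at least $-n$. Jensen's inequality turns these three estimates into a bound of order $1/K$ on the posterior mean of $D$ (Lemma 2).

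Finally, the tilt is too small to be detected with certainty from $n^2$ observations. Data that are typical under it therefore have true probability bounded away from zero (Lemma 3).

The argument needs less than Assumption 1(ii), and gives the following extension.

**Corollary 1.** *Theorem 1 remains true for action $a$ if Assumption 1(ii) is replaced by the following condition. For each $\hat p\in\hat\Theta(a)$ there is $M>0$ such that*

$$
\mu_0\big(\{p:\|p_a-\hat p_a\|_\infty\le 1/n\}\big)\ge e^{-Mn}\quad\text{for infinitely many } n.
$$

For example, this condition allows the prior mass within $\varepsilon$ of a minimizer to be $e^{-1/\varepsilon}$, which Assumption 1(ii) excludes.

## 4 Concluding Remarks

**The Role of the Prior** The lower bound on prior mass is used once, to bound the denominator in Bayes' rule. Example 6 of FLS shows that the theorem fails without some restriction of this kind.

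**Scope** The proof establishes FLS's Theorem 1 as they state it, and does not need their restriction to policies that depend only on the current belief. It does not recover their rate of belief concentration, which the theorem does not require. Their separate results on stability, positive attractiveness, and signals are not treated here.

## A Appendix

Section A.1 fixes the probability space and notation, Section A.2 proves the three lemmas, and Section A.3 proves Theorem 1 and Corollary 1.

### A.1 State Space and Notation

Let $(x_{b,t})_{b\in A,\,t\ge1}$ be independent, with $x_{b,t}\sim p_b^*$, and set $y_t=x_{a_t,t}$. Under policy $\pi$ this generates the law $\mathbb P_\pi$.

By Assumption 1(i) and the compactness of $\Theta$,

$$
\rho=\min\{p_b(y):p\in\Theta,\ b\in A,\ y\in\operatorname{supp}p_b^*\}\in(0,1].
$$

Fix an action $a$ and a minimizer $\hat p\in\hat\Theta(a)$. Write $r=p_a^*$, $q=\hat p_a$, and $Y_a=\operatorname{supp}r$. All vectors and all sums over $y$ below are indexed by $Y_a$. For $p\in\Theta$ define

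$$
\ell_p(y)=\log\frac{q(y)}{p_a(y)},\qquad D(p)=q\cdot\ell_p .
$$

The function $D$ is continuous on $\Theta$. As a KL divergence it is nonnegative, and it vanishes exactly on $\mathcal E_a(\hat p)$. Because $\hat p$ is a KL minimizer,

$$
r\cdot\ell_p\ge0\qquad\text{for all }p\in\Theta. \tag{1}
$$

Because the logarithm is $(1/\rho)$-Lipschitz on $[\rho,1]$,

$$
|\ell_p(y)|\le\frac{|q(y)-p_a(y)|}{\rho},\qquad\text{and so}\qquad\|\ell_p\|_2\le\|\ell_p\|_1\le\frac2\rho. \tag{2}
$$

Since $\Theta$ is a compact metric space, every sequence in $\Delta(\Theta)$ has a weakly convergent subsequence (Parthasarathy, 2005, Chapter II, Theorem 6.4).

### A.2 Preliminary Lemmas

**Lemma 1.** *Suppose $a$ is not a myopic best reply to any belief in $\Delta(\mathcal E_a(\hat p))$. Then there is $c>0$ such that $a$ is not optimal at any $\nu\in\Delta(\Theta)$ with $\int D\,d\nu\le c$.*

**Proof.** Suppose a policy that starts with $a$ attains $V(\nu)$, and let $\sigma_y$ be its continuation after outcome $y$. Then

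$$
\begin{aligned}
V(\nu)&=(1-\beta)U_a(\nu)+\beta\int\sum_y p_a(y)W(\sigma_y,p)\,d\nu(p)\\
&\le(1-\beta)U_a(\nu)+\beta V(\nu)+\beta\int\|p_a-q\|_1\,d\nu(p).
\end{aligned}
$$

The inequality comes from replacing $p_a(y)$ by $q(y)$, using $0\le W\le1$ and $\int W(\sigma_y,p)\,d\nu\le V(\nu)$. Playing any action $b$ forever is feasible, so $V(\nu)\ge U_b(\nu)$. Hence, whenever $a$ is optimal at $\nu$,

$$
(1-\beta)\big(U_b(\nu)-U_a(\nu)\big)\le\beta\int\|p_a-q\|_1\,d\nu(p)\qquad\text{for all }b\in A. \tag{3}
$$

If no $c$ works, then $a$ is optimal at a sequence of beliefs $\nu_j$ with $\int D\,d\nu_j\to0$. Any weak limit point $\nu$ has $\int D\,d\nu=0$, so $\nu\in\Delta(\mathcal E_a(\hat p))$. Both sides of (3) are integrals of continuous functions, so (3) also holds at $\nu$, where its right side is zero. Thus $a$ is a myopic best reply to $\nu$, a contradiction. ∎

For $K>0$ and an integer $n\ge K$, let

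$$
r_n=\Big(1-\frac Kn\Big)r+\frac Kn\,q,
\qquad
N_n=\{p\in\Theta:\|p_a-q\|_\infty\le1/n\}.
$$

Let $G_n$ be the set of sequences in $Y_a^{n^2}$ whose empirical frequency $f$ satisfies $\|f-r_n\|_2\le2/n$.

**Lemma 2.** *Let $\nu\in\Delta(\Theta)$ and $L>0$ satisfy $\nu(N_n)\ge e^{-Ln}$. Let $\nu'$ be the update of $\nu$ after $n^2$ plays of $a$ whose outcomes form a sequence in $G_n$. Then*

$$
\int D\,d\nu'\le\frac{L+5}{\rho K}.
$$

**Proof.** Let $f$ be the empirical frequency of the sequence. Bayes' rule gives

$$
d\nu'(p)=\frac1Z\,e^{-n^2f\cdot\ell_p}\,d\nu(p),\qquad Z=\int e^{-n^2f\cdot\ell_p}\,d\nu(p).
$$

By (2), $f\cdot\ell_p\le1/(\rho n)$ on $N_n$, so $Z\ge e^{-n/\rho}e^{-Ln}\ge e^{-(L+1)n/\rho}$. By Jensen's inequality,

$$
\int f\cdot\ell_p\,d\nu'\le\frac1{n^2}\log\int e^{n^2f\cdot\ell_p}\,d\nu'=\frac1{n^2}\log\frac1Z\le\frac{L+1}{\rho n}. \tag{4}
$$

For every $p\in\Theta$,

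$$
\frac Kn\,D(p)\le r_n\cdot\ell_p\le f\cdot\ell_p+\|r_n-f\|_2\,\|\ell_p\|_2\le f\cdot\ell_p+\frac4{\rho n},
$$

where the first inequality uses (1) and the last uses (2). Integrating against $\nu'$ and applying (4) gives the claim. ∎

**Lemma 3.** *Let $\chi=\sum_y(q(y)-r(y))^2/r(y)$. For every integer $n\ge K$, a sequence of $n^2$ independent draws from $r$ lies in $G_n$ with probability at least $\delta=\tfrac12e^{-K^2\chi}$.*

**Proof.** Let $R$ and $Q$ be the laws of $n^2$ independent draws from $r$ and from $r_n$, respectively. Then

$$
\mathbb E_Q\|f-r_n\|_2^2=\frac1{n^2}\sum_yr_n(y)\big(1-r_n(y)\big)\le\frac1{n^2},
$$

so Markov's inequality gives $Q(G_n)\ge3/4$. Summing over all $z\in Y_a^{n^2}$,

$$
\sum_z\frac{Q(z)^2}{R(z)}=\Big(\sum_y\frac{r_n(y)^2}{r(y)}\Big)^{n^2}=\Big(1+\frac{K^2\chi}{n^2}\Big)^{n^2}\le e^{K^2\chi}.
$$

By the Cauchy–Schwarz inequality, $\tfrac12\le Q(G_n)^2\le R(G_n)\,e^{K^2\chi}$. ∎

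### A.3 Proofs of the Results in Section 3

**Proof of Theorem 1.** Suppose $a$ is not a uniform Berk-Nash equilibrium, and choose $\hat p\in\hat\Theta(a)$ at which Definition 1 fails. Take $c$ from Lemma 1, set $K=6/(\rho c)$, and take $\delta$ from Lemma 3. Let $\pi$ be any optimal policy.

Consider a history $h$ of length $s$ with positive probability, and let $\nu$ be the posterior at $h$. Under every $p\in\Theta$ the likelihood of $h$ lies in $[\rho^s,1]$, so $\nu\ge\rho^s\mu_0$. By Assumption 1(ii), there is an integer $n\ge K$ with

$$
\nu(N_n)\ge\rho^s\,\Psi(1/n)\ge e^{-n}. \tag{5}
$$

The block $(x_{a,s+1},\ldots,x_{a,s+n^2})$ is independent of the first $s$ periods. By Lemma 3, conditional on $h$ it lies in $G_n$ with probability at least $\delta$.

Suppose the block lies in $G_n$ and the agent plays $a$ throughout these $n^2$ periods. By Lemma 2 with $L=1$, the posterior mean of $D$ is then at most $c$. By Lemma 1, the next action is not $a$. Therefore

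$$
\mathbb P_\pi[\,a_t=a\text{ for all }t>s\mid h\,]\le1-\delta, \tag{6}
$$

where $\delta$ depends on neither $h$ nor $s$.

Now fix $T$. For $s>T$, let $E_s$ be the event that $a_t=a$ for $T<t\le s$. These events decrease to the event $E$ that $a_t=a$ for all $t>T$. Averaging (6) over the histories of length $s$ that make up $E_s$ gives

$$
\mathbb P_\pi[E]\le(1-\delta)\,\mathbb P_\pi[E_s].
$$

Letting $s\to\infty$ gives $\mathbb P_\pi[E]\le(1-\delta)\,\mathbb P_\pi[E]$, so $\mathbb P_\pi[E]=0$. A countable union over $T$ shows that $a$ is not a limit action. ∎

**Proof of Corollary 1.** Repeat the preceding proof with $L=M+1$ and $K=(M+6)/(\rho c)$. Assumption 1(ii) was used only in (5). In its place, the new condition gives arbitrarily large $n$ with

$$
\nu(N_n)\ge\rho^se^{-Mn}\ge e^{-Ln}.
$$

Lemma 2 again bounds the posterior mean of $D$ by $c$, and the rest is unchanged. ∎

## References

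Berk, R. H. (1966). "Limiting Behavior of Posterior Distributions when the Model is Incorrect". *The Annals of Mathematical Statistics* 37, pp. 51–58.

Diaconis, P. and D. Freedman (1990). "On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities". *The Annals of Statistics* 18, pp. 1317–1327.

Easley, D. and N. M. Kiefer (1988). "Controlling a Stochastic Process with Unknown Parameters". *Econometrica* 56, pp. 1045–1064.

Esponda, I. and D. Pouzo (2016). "Berk–Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models". *Econometrica* 84, pp. 1093–1130.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021). "Asymptotic Behavior of Bayesian Learners with Misspecified Models". *Journal of Economic Theory* 195, 105260.

Frick, M., R. Iijima, and Y. Ishii (2023). "Belief Convergence under Misspecified Learning: A Martingale Approach". *The Review of Economic Studies* 90, pp. 781–814.

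Fudenberg, D., G. Lanzani, and P. Strack (2021). "Limit Points of Endogenous Misspecified Learning". *Econometrica* 89, pp. 1065–1098.

Fudenberg, D., G. Lanzani, and P. Strack (2023). "Pathwise Concentration Bounds for Bayesian Beliefs". *Theoretical Economics* 18, pp. 1585–1622.

Jin, D. J. (2026). "Singular Equilibrium and Selection of Narratives". arXiv: 2610.11615.

Kruijer, W. and A. van der Vaart (2013). "Analyzing Posteriors by the Information Inequality". *IMS Collections* 9, pp. 227–240.

Le Cam, L. (1960). "Locally Asymptotically Normal Families of Distributions". *University of California Publications in Statistics* 3, pp. 37–98.

Parthasarathy, K. R. (2005). *Probability Measures on Metric Spaces*. American Mathematical Society.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, T. (2006). "From ε-Entropy to KL-Entropy: Analysis of Minimum Information Complexity Density Estimation". *The Annals of Statistics* 34, pp. 2180–2210.
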